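\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{hidelinks}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fcl}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}

\title{\textbf{How Much Feedback Does the\\ Accelerated Newton Method Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

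\begin{document}

\maketitle

\begin{abstract}
On convex functions with Lipschitz continuous Hessian, the regularized Newton method with momentum reaches the error $O(1/N^3)$ in $N$ iterations with all its parameters fixed in advance. Methods that react to the oracle at every step reach $O(1/N^{7/2})$. We ask how often the parameters must be revised to obtain a given rate. We show that if the schedule of step-sizes and momentum coefficients can be chosen $r$ times, the best worst-case error is $\Theta\bigl(1/(N^3\sqrt{r})\bigr)$, for all $1 \leq r \leq N$. Thus, no predetermined schedule improves upon $1/N^3$, and the optimal rate requires a revision at a constant fraction of the iterations. The lower bound holds for deterministic methods with arbitrary positive step-sizes, momentum coefficients in $[0,1]$, restarts from arbitrary points, and any output rule. Its proof uses Brouwer's theorem to prescribe the Hessian along the trajectory of the method, together with a cascade of overshoots that is available whenever the method moves too fast.
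\end{abstract}

\section{Introduction}

We are interested in the problem
\begin{equation}\label{Problem}
\min_{\xx \in \R^d} f(\xx),
\end{equation}
where $f$ belongs to the class $\Fcl(L_2,R)$ of convex functions that have an $L_2$-Lipschitz Hessian and a minimizer $\xx^\star$ with $\|\xx^\star\| \leq R$. The norm is Euclidean, and $f^\star := f(\xx^\star)$.

Doikov~\cite{doikov2026primal} recently proposed to solve~\eqref{Problem} by Newton's method with momentum:
\begin{equation}\label{Method}
\left.
\begin{array}{rcl}
\xx_{k+1} & = & \yy_k - \bigl(\nabla^2 f(\yy_k) + \frac{1}{\alpha_k}\mat{I}\bigr)^{-1}\nabla f(\yy_k)\\[8pt]
\yy_{k+1} & = & \xx_{k+1} + \beta_k(\xx_{k+1}-\xx_k)
\end{array}
\right\}, \qquad \alpha_k > 0, \quad \beta_k \in [0,1].
\end{equation}
He proved that, starting from $\xx_0=\yy_0=\zero$,
\begin{equation}\label{Doikov}
\alpha_k = \frac{(k+1)(k+2)}{3L_2R\,(k+3)}, \quad \beta_k = \frac{k}{k+4}
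\qquad \Longrightarrow \qquad
f(\xx_N)-f^\star \;\leq\; \frac{27 L_2R^3}{2N^3}.
\end{equation}
This schedule is unusual for a second-order method in that it uses \textit{no feedback}. It never looks at the length of a step, the norm of a gradient, or a function value. On the other hand, it falls short of the optimal rate $O(1/N^{7/2})$, and the optimal methods~\cite{kovalev2022first,carmon2022optimal} consult such quantities at every iteration.

The missing factor $\sqrt{N}$ might be due to the particular choice~\eqref{Doikov}. For gradient descent, irregular predetermined schedules do improve the exponent of the rate~\cite{altschuler2025silver}. It might also be recoverable by a few data-dependent decisions, such as logarithmically many restarts. This leads to the following question.
\begin{center}
\textit{What is the best rate of iteration~\eqref{Method} if its schedule can be chosen only $r$ times?}
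\end{center}

We consider methods that work in $r$ \textit{rounds}. In each round, the method picks two starting points and a schedule, using everything it has seen so far, and then performs $n$ iterations~\eqref{Method}. We prove that in dimension $d \geq (r+1)(2n+5)$ the best worst-case error of such methods is
\begin{equation}\label{MainRate}
\boxed{\;
\Theta\Bigl(\frac{L_2R^3}{n^3\, r^{7/2}}\Bigr) \;=\; \Theta\Bigl(\frac{L_2R^3}{N^3\sqrt{r}}\Bigr), \qquad N = nr.
\;}
\end{equation}
So predetermined steps enter the rate with exponent $3$, and rounds of feedback enter with exponent $7/2$. Table~\ref{TableRates} compares this with the earlier bounds.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l c c c}
\toprule
Number of rounds & Known upper bound & Known lower bound & \textbf{This paper}\\
\midrule
$r=1$ (predetermined) & $N^{-3}$~\cite{doikov2026primal} & $N^{-7/2}$~\cite{arjevani2019oracle} & $\Theta(N^{-3})$\\
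$1<r<N$ & $N^{-3}$~\cite{doikov2026primal} & $N^{-7/2}$~\cite{arjevani2019oracle} & $\Theta(N^{-3}r^{-1/2})$\\
$r=N$ (fully adaptive) & $N^{-7/2}$~\cite{kovalev2022first,carmon2022optimal} & $N^{-7/2}$~\cite{arjevani2019oracle} & $\Theta(N^{-7/2})$\\
\bottomrule
\end{tabular}
\caption{Worst-case functional residual after $N$ iterations in total, in units of $L_2R^3$ and up to absolute constants. The last row recovers the known oracle complexity of the class.}
\label{TableRates}
\end{table}

\paragraph{Related Literature.}
The rate $O(1/N^3)$ was first obtained by Nesterov~\cite{nesterov2008accelerating}, who accelerated the cubically regularized Newton method~\cite{nesterov2006cubic}. There, the regularization is proportional to the length of the step, which is a form of feedback. Monteiro and Svaiter~\cite{monteiro2013accelerated} reached the exponent $7/2$ up to a logarithmic factor, and this factor was removed in~\cite{kovalev2022first,carmon2022optimal}. Optimal methods with inexact Hessians were developed in~\cite{chen2026optimal,agafonov2026optimal}.

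The lower bound $\Omega(1/N^{7/2})$ is due to Arjevani, Shamir and Shiff~\cite{arjevani2019oracle}; see also~\cite{agarwal2018lower,garg2021near}. It holds for all deterministic second-order methods, so it cannot distinguish predetermined schedules from adaptive ones. We borrow from this line of work the resisting oracle and the chain of coordinates that are discovered one at a time. A chain of \textit{blocks} was used in~\cite{zhang2026lazy} for methods that evaluate the Hessian only once in a while. Our methods receive a new Hessian at every step, and the restriction is on how it is used. Our rounds also differ from those of parallel optimization~\cite{diakonikolas2020parallel,garg2021near}, where all queries of a round are chosen in advance. In~\eqref{Method}, each query depends on the previous answers.

For first-order methods with predetermined coefficients, Arjevani and Shamir~\cite{arjevani2016oblivious} proved lower bounds using quadratic functions. Quadratics are of no help here, since one step~\eqref{Method} with a large $\alpha_k$ minimizes them to any accuracy. The closest results to ours are the recent lower bounds for gradient descent with arbitrary schedules~\cite{ma2026lower,ye2026silver,jeong2026silver} and for the heavy-ball method~\cite{ma2026heavy}. The idea of building the function from the schedule, so that selected steps pass the motion on to new coordinates, comes from Ma and Chen~\cite{ma2026lower}. For Newton steps, there is an additional difficulty: the Hessian couples the coordinates, and it has to be controlled at every point the method visits.

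Our upper bound combines the analysis of~\cite{doikov2026primal} with the Monteiro--Svaiter framework. It uses the momentum damping of~\cite{carmon2022optimal}, and a stopping radius as in ball-oracle acceleration~\cite{carmon2020acceleration}.

\paragraph{Contributions.}
Our main result is the lower bound in~\eqref{MainRate}. To our knowledge, it is new already for $r=1$. In this case it says that~\eqref{Doikov} is optimal, up to a constant, among all predetermined schedules, even if they depend on $N$ and the output is any function of the whole trajectory.

The reason behind the exponent $3$ is a speed limit. To cover the distance $R$ in $N$ steps, the method must at some moment move by about $R/N$ per step. We place a small amount of curvature at each query point, so that this speed cannot be gained in one step, however large $\alpha_k$ is. Hence the method must be taking steps with large $\alpha_k$ while it is already moving fast. A fast method leaves gaps between its queries, and a gap can hide a steep wall with zero Hessian on both sides. The method bounces off such a wall with an increased speed. After several bounces, it is too far away to recover in the remaining time.

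In Section~\ref{SectionModel} we define the model. In Section~\ref{SectionBlock} we construct the building block of our hard functions, and in Section~\ref{SectionRun} we show that one block can withstand one round. We join the blocks and prove the lower bound in Section~\ref{SectionLower}. Section~\ref{SectionUpper} gives a matching method. It also shows that the rate~\eqref{MainRate} does not change if the method monitors every iteration and decides for itself when to revise the schedule.

\section{Runs and Rounds}
\label{SectionModel}

The \textit{data} of a run of length $n$ consist of two points $\xx_0,\yy_0\in\R^d$ and of parameters $\alpha_k>0$, $\beta_k\in[0,1]$ for $0\leq k<n$. The \textit{run} on a function $f$ is the sequence generated by~\eqref{Method}. Its \textit{points} are $\xx_0,\ldots,\xx_n$ and $\yy_0,\ldots,\yy_{n-1}$.

An \textit{$(r,n)$-method} is a deterministic procedure that knows $L_2$ and $R$ and works in $r$ rounds. In each round it selects the data of a run of length $n$. It then receives all points of this run, together with $f$, $\nabla f$ and $\nabla^2 f$ at these points. After the last round it returns a point $\hat{\xx}$. The data and the output can be arbitrary functions of the information received earlier. In particular, every deterministic second-order method with $r$ oracle calls is an $(r,1)$-method.

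It is convenient to describe a run by its \textit{momentum} $\mm_k := \yy_k-\xx_k$ and its \textit{Newton step} $\hh_k := \xx_{k+1}-\yy_k$. Then
\begin{equation}\label{Momentum}
\xx_{k+1}-\xx_k \;=\; \mm_k+\hh_k, \qquad \mm_{k+1} \;=\; \beta_k(\mm_k+\hh_k).
\end{equation}

We will need to prescribe the curvature of $f$ at the points $\yy_k$, which themselves depend on $f$. The following observation resolves this circularity.

\begin{lemma}\label{LemmaFixed}
Let $\Omega=\prod_i\Omega_i$ be a finite product of compact intervals. Let $f_\omega$, $\omega\in\Omega$, be convex functions whose gradients and Hessians are continuous in $(\omega,\xx)$. Fix the data of a run, and denote by $\yy_k(\omega)$ the points of the run on $f_\omega$. For every $i$, fix an index $k_i$ and a continuous function $t_i(\omega,\xx)$. Then there is $\omega\in\Omega$ such that, for every $i$, the number $\omega_i$ is the projection of $t_i(\omega,\yy_{k_i}(\omega))$ onto $\Omega_i$.
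\end{lemma}
\begin{proof}
The matrices in~\eqref{Method} are positive definite, so each $\yy_k(\omega)$ is continuous in $\omega$. The projections therefore define a continuous map $\Omega\to\Omega$, which has a fixed point by Brouwer's theorem.
\end{proof}

In this situation we say that $\omega_i$ \textit{tracks} the value of $t_i$ at $\yy_{k_i}$.

\section{Properties of One Block}
\label{SectionBlock}

In Sections~\ref{SectionBlock}--\ref{SectionLower} we fix the length $n\geq1$ of a run and set
\[
\tau \;:=\; \tfrac{1}{60}, \qquad \kappa \;:=\; (n+1)^{-1/2}.
\]
We choose the scale so that the Lipschitz constant of the Hessian is an absolute constant and the speed limit equals $1$. We start with two families of univariate functions.

\paragraph{Hinges.}
A \textit{hinge} is a convex function $\psi\in C^2(\R)$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. It is determined by $\psi''$, and it satisfies $0\leq\psi'\leq1$ and $\psi(t)\geq\max\{0,t-1\}$.

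Let $Z$ be a list of at most $n$ points of $[0,1]$. It splits $(0,1)$ into at most $n+1$ open \textit{gaps} $J$. Let $\delta_Z(t)$ be the distance from $t$ to the complement of the union of the gaps. By the Cauchy--Schwarz inequality, $\int\delta_Z=\frac14\sum_J|J|^2\geq\frac{1}{4(n+1)}$. We define the hinge $\psi_Z$ by
\[
\psi_Z'' \;:=\; \delta_Z \Big/ \int\delta_Z .
\]
The function $\psi_Z''$ vanishes on $Z$ and is $4(n+1)$-Lipschitz. For the empty list, we obtain the \textit{standard hinge} $\chi$, whose second derivative is $4$-Lipschitz.

Given a second list $Y$ of at most $n$ points of $[0,1]$, we define the \textit{refined hinge} $\psi_{Z,Y}$ as follows. On each gap $J$ of $Z$, its second derivative is the multiple of $\delta_{Z\cup Y}$ that has the same integral over $J$ as $\psi_Z''$. Since $\int_J\delta_{Z\cup Y}\geq\frac{1}{n+1}\int_J\delta_Z$, the function $\psi_{Z,Y}''$ is $4(n+1)^2$-Lipschitz. Moreover,
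\begin{equation}\label{Refined}
\psi_{Z,Y}''=0 \;\text{ on } Z\cup Y, \qquad\quad \psi_{Z,Y}'=\psi_Z' \;\text{ on } Z \text{ and outside } (0,1).
\end{equation}

\paragraph{Slopes.}
For a list $S$ of $n$ points of $[0,2n]$, we define the convex function $F_S$ by
\[
F_S''(t) \;:=\; \frac{1}{\tau n}\max\Bigl\{0,\;1-\frac{2n}{\tau}\dist(t,S)\Bigr\}, \qquad F_S'(-\infty)=-\frac1n, \qquad F_S(0)=0.
\]
The function $F_S''$ is $2\tau^{-2}$-Lipschitz, and each point of $S$ contributes at most $\frac{1}{2n^2}$ to its integral. Hence
\begin{equation}\label{Slope}
-\frac1n \;\leq\; F_S' \;\leq\; -\frac{1}{2n} \;\text{ on } \R, \qquad\quad F_S''=\frac{1}{\tau n} \;\text{ on } S.
\end{equation}
Together with their first two derivatives, $\psi_Z(t)$, $\psi_{Z,Y}(t)$ and $F_S(t)$ are continuous in $(Z,t)$, $(Y,t)$ and $(S,t)$, respectively.

\paragraph{Blocks.}
Let $E\subseteq\R^d$ be a subspace of dimension $2n+3$. We denote the coordinates in an orthonormal basis of $E$ by
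\[
s,\qquad u,\qquad w_1,\ldots,w_n,\qquad z=(z_0,\ldots,z_n),
\]
and regard them as linear functions on $\R^d$ that vanish on $E^\perp$. We also write $w_0:=s$. A function \textit{ignores} $E$ if it is invariant under translations by vectors of $E$. Let $\ell$ be an affine function that ignores $E$, with $\|\nabla\ell\|\leq 1/n$. The function $\ell$ is the input of the block, and $u/n$ will be the input of the next one. Define
\[
M(a,b) \;:=\; a+\chi(b-a), \qquad\quad W(z) \;:=\; \kappa\Bigl[z_0+\sum_{l=1}^n\chi(z_l-z_{l-1})\Bigr].
\]
The function $M$ is a smoothed maximum. It is convex and nondecreasing in both arguments, and $M(a,b)\geq\max\{a,b-1\}$. If $a$ and $b$ are $C^2$ functions with $b\leq a$ at some point, then $M(a,b)$ and $a$ \textit{agree} at this point, by which we mean that they have the same value, gradient and Hessian. The function $W$ is convex, $W(0)=0$, and
\begin{equation}\label{TrapBound}
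W(z) \;\geq\; \kappa(z_n-n).
\end{equation}
A \textit{block} on $E$ with input $\ell$ is a function of the form
\begin{equation}\label{Block}
\boxed{\;
\Phi \;=\; M\Bigl(\,M\bigl(\,\psi(\ell+F(s)),\;\, \ell+W(z)-3\,\bigr),\;\, \ell-\frac{u}{n}-3\,\Bigr) \;+\; \sum_{i=1}^q K_i .
\;}
\end{equation}
Here $\psi$ is one of the hinges $\psi_Z$ or $\psi_{Z,Y}$, and $F$ is one of the slopes $F_S$. The number of \textit{walls} $K_i$ is either $q=0$ or $2\leq q\leq n$. They have the form
\[
\begin{array}{rclrcl}
K_i & = & G_i\rho_i\,\chi(\xi_i/\rho_i), \qquad & \xi_i & = & c_i(w_{i-1}-b_i)-w_i, \qquad\quad 1\leq i<q,\\[6pt]
K_q & = & G_q\rho_q\,\psi_X(\xi_q/\rho_q), \qquad & \xi_q & = & (w_{q-1}-b_q)-w_q-\kappa\sum_{l=0}^n z_l,
\end{array}
\]
where $X\in[0,1]^n$, and the parameters $G_i,\rho_i>0$ and $b_i\geq0$ satisfy
\begin{equation}\label{Admissible}
0<c_i\leq\tfrac1{16} \;\text{ and }\; G_i\leq 2^{15}\rho_i^2 \;\text{ for } i<q, \qquad\quad G_q=\frac{\rho_q^2}{n+1}.
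\end{equation}

\begin{lemma}\label{LemmaBlock}
Every block $\Phi$ is convex and nonnegative, and has the following properties.
\begin{enumerate}
\item[\rm(a)] Its Hessian is $C_0$-Lipschitz, where $C_0$ is an absolute constant.
\item[\rm(b)] $\Phi\geq\ell-u/n-4$ everywhere.
\item[\rm(c)] At every point with $u=0$, $z=0$ and $s\leq2n$, it agrees with $\psi(\ell+F(s))+\sum_iK_i$.
\item[\rm(d)] At every point $\xx\perp E$ with $\ell(\xx)=0$, its value, gradient and Hessian vanish.
\item[\rm(e)] For every $\lambda\geq0$ there is $\ee\in E$, with $\|\ee\|\leq4n\lambda$ and $u(\ee)=n\lambda$, such that $\Phi(\xx)=0$ whenever $\ell(\xx)=\lambda$ and the projection of $\xx$ onto $E$ is $\ee$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convexity, nonnegativity and (b) follow from the properties of $M$ and of hinges.

(a) Suppose that a function $t$ has $\|\nabla t\|\leq\Lambda_1$, $\|\nabla^2t\|\leq\Lambda_2$ and a $\Lambda_3$-Lipschitz Hessian. Let $\varphi$ be a hinge with $P$-Lipschitz second derivative, so that $\varphi''\leq P$. The Hessian of $\varphi(t)$ equals $\varphi''(t)\nabla t\nabla t^\top+\varphi'(t)\nabla^2t$. Its norm is at most $P\Lambda_1^2+\Lambda_2$, and its Lipschitz constant is at most
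\[
P\Lambda_1^3+3P\Lambda_1\Lambda_2+\Lambda_3 .
\]
Call a function \textit{tame} if its three bounds $\Lambda_j$ are absolute constants. For $t=\ell+F(s)$ we have $\Lambda_1=2/n$, $\Lambda_2=1/(\tau n)$ and $\Lambda_3=2\tau^{-2}$. Taking $P=4(n+1)^2$, we see that $\psi(\ell+F(s))$ is tame. The function $W$ is tame as well, because its $n+1$ partial derivatives lie in $[-\kappa,\kappa]$ and each $z_l$ enters at most two of its terms. The same estimate with $\varphi=\chi$ shows that $M(a,b)$ is tame if $a$ and $b$ are. Thus the first term in~\eqref{Block} is tame. By~\eqref{Admissible}, the Hessian of each wall is Lipschitz with an absolute constant. Each coordinate enters at most two walls, so the same holds for their sum.

(c) At such a point $F(s)\geq-2$, so $\psi(\ell+F(s))\geq\ell-3$. The other two arguments in~\eqref{Block} equal $\ell-3$.

(d) We apply (c), noting that $\ell+F(s)=0$ and that all $\xi_i\leq0$.

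(e) Take $s=2n\lambda$, $u=n\lambda$, and $z_l=-\lambda/\kappa$ for all $l$. If there are walls, take $w_i=c_iw_{i-1}$ for $1\leq i<q$ and $w_q=w_{q-1}+(n+1)\lambda$. The remaining coordinates are zero. When $\ell=\lambda$, we have $\ell+F(s)\leq0$ by~\eqref{Slope}, the other two arguments in~\eqref{Block} equal $-3$, and all $\xi_i\leq0$. Hence $\Phi=0$. Finally,
\[
\|\ee\|^2 \;\leq\; (n\lambda)^2\Bigl[4+1+4+\tfrac{4}{255}+\bigl(\tfrac{17}{8}\bigr)^2\Bigr] \;\leq\; 16(n\lambda)^2. \qedhere
\]
\end{proof}

\section{Analysis of One Run}
\label{SectionRun}

We now show that a block can be fitted to any given run so that the run never discovers the coordinate $u$. In the following statement, $f_-$ stands for the part of the objective that was built in earlier rounds. The method may know it completely.

\begin{theorem}\label{TheoremRun}
Let $E$ and $\ell$ be as above, and let $f_-$ be a convex $C^2$ function that ignores $E$. For any data of a run of length $n$ with $\xx_0,\yy_0\perp E$, there is a block $\Phi$ on $E$ with input $\ell$ such that $u=0$ at all points of the run on $f_-+\Phi$.
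\end{theorem}

\begin{proof}
We first record the form of the Newton step that is used throughout. Suppose that the objective agrees at $\yy_k$ with $f_-+\psi(\ell+F(s))+K$, where $K:=\sum_iK_i$. Suppose also that $\psi''(\ell+F(s))=0$ and $\nabla^2K=0$ at this point. Put $\theta_k:=\psi'(\ell+F(s))\in[0,1]$. The Hessian then equals $\nabla^2f_-+\theta_kF''(s)\nabla s\nabla s^\top$, so each coordinate of $E$ splits off from the linear system in~\eqref{Method}:
\begin{equation}\label{Split}
s(\hh_k) \;=\; \frac{\theta_k|F'(s)|-\partial_sK}{\theta_kF''(s)+1/\alpha_k},
\qquad\quad
w(\hh_k) \;=\; -\alpha_k\,\partial_wK \;\text{ for any other coordinate } w \text{ of } E.
\end{equation}
If, in addition, $s(\yy_k)$ belongs to the list that defines $F$, then by~\eqref{Slope}
\begin{equation}\label{Cap}
0 \;\leq\; \frac{\theta_k|F'(s)|}{\theta_kF''(s)+1/\alpha_k} \;\leq\; \sigma_k \;:=\; \min\Bigl\{\frac{\alpha_k}{n},\;\tau\Bigr\}.
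\end{equation}

\medskip
\noindent\textbf{Step 1: the trial run.}
Consider the run on $f_-+\psi_Z(\ell+F_S(s))$. By Lemma~\ref{LemmaFixed}, we can choose $Z\in[0,1]^n$ and $S\in[0,2n]^n$ that track, respectively, the values of $\ell+F_S(s)$ and of $s$ at $\yy_0,\ldots,\yy_{n-1}$. We call the result the \textit{trial run}. Each value of $\ell+F_S(s)$ at these points lies in $Z$ or outside $(0,1)$, so $\psi_Z''$ vanishes there and~\eqref{Split} applies with $K=0$. Hence all coordinates of $E$ other than $s$ remain zero, and
\begin{equation}\label{Monotone}
0 \;=\; s(\xx_0) \;=\; s(\yy_0) \;\leq\; s(\xx_1) \;\leq\; s(\yy_1) \;\leq\; \cdots .
\end{equation}
By induction, using~\eqref{Momentum} and~\eqref{Cap}, we obtain for every $k<n$:
\begin{equation}\label{Slow}
s(\mm_l)\leq1 \;\text{ for all } l\leq k
\qquad\Longrightarrow\qquad
s(\yy_k)\leq(1+\tau)(k+1)\leq2n \;\text{ and }\; s(\hh_k)\leq\sigma_k .
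\end{equation}

Suppose that $s(\mm_k)\leq1$ for all $k<n$. Then we take the block with $\psi=\psi_Z$, $F=F_S$ and no walls. By Lemma~\ref{LemmaBlock}(c), the run on $f_-+\Phi$ coincides with the trial run, and we are done. From now on, we assume that $s(\mm_T)>1$ for some $T<n$, and we take the smallest such $T$.

\medskip
\noindent\textbf{Step 2: an interval of acceleration.}
For $k\leq T$, put $\zeta_k:=\beta_k\cdots\beta_{T-1}\,s(\mm_k)$, where empty products equal $1$. Then $\zeta_0=0$ and $\zeta_T>1$. By~\eqref{Momentum} and~\eqref{Slow},
\[
0 \;\leq\; \zeta_{k+1}-\zeta_k \;=\; \beta_k\cdots\beta_{T-1}\,s(\hh_k) \;\leq\; \sigma_k \;\leq\; \tau, \qquad k<T.
\]
Let $k_0$ be the first index with $\zeta_{k_0}\geq\frac12$. Then $\zeta_{k_0}<\frac12+\tau$, so $k_0<T$ and $\sum_{k=k_0}^{T-1}\sigma_k>\frac12-\tau$. Let $I$ be the shortest initial segment of $\{k_0,\ldots,T-1\}$ over which the sum of $\sigma_k$ is at least $\frac12-\tau$. For $k\in I$ we have $\zeta_k\geq\frac12$ and $s(\mm_k)\leq1$. Since all $\beta_k\leq1$, it follows that
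\begin{equation}\label{Interval}
\tfrac12\leq s(\mm_k)\leq1 \;\text{ for } k\in I, \qquad\quad \prod_{k\in I}\beta_k\geq\tfrac12, \qquad\quad \tfrac12-\tau\leq\sum_{k\in I}\sigma_k\leq\tfrac12 .
\end{equation}
Let $j_1<\cdots<j_q$ be the indices $k\in I$ with $\alpha_k\geq\frac18$. The other indices contribute at most $\frac18$ to the last sum, and $j_q$ contributes at most $\tau$. Therefore
\begin{equation}\label{Heavy}
\sum_{i<q}\sigma_{j_i} \;\geq\; \tfrac38-2\tau \;\geq\; \tfrac14 .
\end{equation}
In particular, $2\leq q\leq n$.

\medskip
\noindent\textbf{Step 3: choice of the block.}
We place the $i$-th wall between $\xx_{j_i}$ and $\yy_{j_i}$. For $i<q$, it will convert the momentum $p_i$ in the coordinate $w_{i-1}$ into a step of size $\nu_ip_i$ in the coordinate $w_i$, where
\[
\nu_i \;:=\; 2\bigl(1+\alpha_{j_i}/\tau\bigr)^{1/3}.
\]
Since $\alpha_{j_i}\geq\frac18$, we have $\nu_i\geq4$ and $\nu_i^3\leq544\,\alpha_{j_i}$. We take $p_1:=s(\mm_{j_1})$ and $b_1:=s(\xx_{j_1})$ from the trial run, and for $1\leq i<q$ we set
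\[
p_{i+1}:=\nu_ip_i\,\beta_{j_i}\cdots\beta_{j_{i+1}-1}, \qquad\quad
b_{i+1}:=\nu_ip_i\sum_{l=j_i}^{j_{i+1}-1}\beta_{j_i}\cdots\beta_{l-1},
\]
\[
c_i:=\frac{1}{4\nu_i}, \qquad\quad \rho_i:=c_ip_i, \qquad\quad G_i:=\frac{\nu_ip_i}{\alpha_{j_i}} .
\]
For the last wall, $\rho_q:=p_q$ and $G_q:=p_q^2/(n+1)$. By~\eqref{Interval}, we have $p_1\geq\frac12$ and $p_{i+1}\geq\nu_ip_i/2\geq p_i$. Thus $G_i/\rho_i^2=16\nu_i^3/(\alpha_{j_i}p_i)\leq2^{15}$ for $i<q$, and~\eqref{Admissible} holds.

Bernoulli's inequality with the exponent $\sigma_k/\tau\in[0,1]$ gives $(1+n)^{\sigma_k/\tau}\leq1+\alpha_k/\tau$. Consequently,
\begin{equation}\label{Growth}
p_q \;\geq\; \frac12\prod_{i<q}\frac{\nu_i}{2} \;\geq\; \frac12\prod_{i<q}(n+1)^{20\sigma_{j_i}} \;\overset{\eqref{Heavy}}{\geq}\; \frac12(n+1)^5 .
\end{equation}

The walls change the trajectory, so we have to adjust the hinge and the slope without disturbing the beginning of the run. Let $\bar s:=b_1+p_1$ be the trial value of $s(\yy_{j_1})$. We use
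\[
\psi \;=\; \psi_{Z,Y}, \qquad\quad F \;=\; F_{S'},
\]
where $Z$ is kept from Step~1. The list $S'$ consists of the trial values $s(\yy_0),\ldots,s(\yy_{j_1})$ and of $n-1-j_1$ free points of $[\bar s,2n]$. By~\eqref{Monotone}, the lists $S$ and $S'$ contain $\bar s$ and have the same points to the left of it. Hence $F_{S'}=F_S$ on $(-\infty,\bar s]$.

With all numerical parameters of the walls fixed, we apply Lemma~\ref{LemmaFixed} to $f_-+\Phi$ and choose the remaining lists so that:
\begin{itemize}
\item $Y\in[0,1]^n$ tracks the values of $\ell+F(s)$ at $\yy_0,\ldots,\yy_{n-1}$;
\item $X\in[0,1]^n$ tracks the values of $\xi_q/\rho_q$ at the same points;
\item the free points of $S'$ track the values of $s$ at $\yy_{j_1+1},\ldots,\yy_{n-1}$.
\end{itemize}
This defines $\Phi$. In the rest of the proof we study the run on $f_-+\Phi$. At \textit{every} point $\yy_k$ of this run,
\begin{equation}\label{Flat}
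\psi''(\ell+F(s))=0 \qquad\text{and}\qquad \nabla^2K_q=0 .
\end{equation}

\medskip
\noindent\textbf{Step 4: the cascade.}
At a trial point $\yy_k$ with $k<j_1$, we have $s\leq b_1$ by~\eqref{Monotone}, and so all $\xi_i\leq0$. By Lemma~\ref{LemmaBlock}(c) and~\eqref{Refined}, the gradient and the Hessian of $f_-+\Phi$ there are the same as in the trial run. Thus the two runs coincide up to and including $\xx_{j_1}$ and $\yy_{j_1}$. We claim that for $j_1\leq k\leq j_q$ the point $\yy_k$ satisfies
\begin{equation}\label{Cascade}
u=0, \qquad z=0, \qquad \bar s\leq s\leq2n, \qquad \xi_i=\rho_i \;\text{ if } k=j_i, \qquad \xi_i\leq0 \;\text{ if } k\neq j_i .
\end{equation}
This is true for $k=j_1$. Let $j_1<k\leq j_q$, and assume~\eqref{Cascade} at $\yy_l$ for all $j_1\leq l<k$. At these points every wall has zero Hessian, and $s(\yy_l)\in S'$. So~\eqref{Split} and~\eqref{Cap} apply, and the projection of $\hh_l$ onto $E$ is the sum of the following contributions:
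\begin{itemize}
\item an amount from $[0,\sigma_l]$ in the coordinate $s$;
\item if $l=j_i$, the amount $\alpha_lG_i=\nu_ip_i$ in $w_i$, and the \textit{recoil} $-\alpha_lG_ic_i=-p_i/4$ in $w_{i-1}$. For $i=1$ the recoil is damped by $F''$ and lies in $[-p_1/4,0]$.
\end{itemize}
In particular, $u$ and $z$ remain zero. We check the other parts of~\eqref{Cascade} at $\yy_k$ in turn.

\textit{The coordinate $s$.} By~\eqref{Momentum} and~\eqref{Interval}, the increments $s(\xx_{l+1}-\xx_l)$ for $j_1\leq l<k$ are nonnegative and at most $p_1+\sum_{l\in I}\sigma_l\leq\frac32$. The earlier increments are at most $1+\tau$. Hence $s(\yy_k)\leq\frac32(k+1)\leq2n$. The increment at $l=j_1$ is at least $\frac34p_1$, and $\beta_{j_1}\geq\frac12$, so
\[
s(\yy_k) \;\geq\; s(\yy_{j_1+1}) \;\geq\; b_1+\tfrac32\cdot\tfrac34\,p_1 \;\geq\; \bar s .
\]

\textit{Walls with $k\leq j_i$.} Here $i\geq2$ and $w_i(\yy_k)=0$. If $k\leq j_{i-1}$, then $w_{i-1}(\yy_k)=0$. Otherwise $w_{i-1}$ has received exactly one nonzero step, and
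\[
w_{i-1}(\yy_k) \;=\; \nu_{i-1}p_{i-1}\sum_{l=j_{i-1}}^{k}\beta_{j_{i-1}}\cdots\beta_{l-1}.
\]
This is at most $b_i$ if $k<j_i$, and it equals $b_i+p_i$ if $k=j_i$. So $\xi_i\leq0$ or $\xi_i=\rho_i$, as claimed.

\textit{Walls with $j_i<k$.} Here $i<q$. Consider the increments $\xx_{l+1}-\xx_l$ for $j_i\leq l<k$. In the coordinate $w_i$, the first of them equals $\nu_ip_i$. Afterwards it is multiplied by momentum coefficients whose product is at least $\frac12$, and at most once by $\frac34$, due to the recoil at $j_{i+1}$. So all these increments are at least $\frac38\nu_ip_i$. In the coordinate $w_{i-1}$, they lie in $[0,p_i]$ for $i\geq2$, and in $[0,\frac32]\subseteq[0,3p_1]$ for $i=1$. Since $w_{i-1}(\xx_{j_i})=b_i$, we get
\[
\xi_i(\yy_k) \;\leq\; 3c_ip_i(k-j_i+1)-\tfrac38\nu_ip_i(k-j_i) \;\leq\; p_i(k-j_i)\Bigl[\frac{3}{2\nu_i}-\frac{3\nu_i}{8}\Bigr] \;<\; 0 .
\]
This proves~\eqref{Cascade}.

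\medskip
\noindent\textbf{Step 5: the trap.}
By~\eqref{Cascade}, formula~\eqref{Split} applies at $k=j_q$ too. This step leaves $u$ at zero and increases every $z_l$ by the same amount
\[
\alpha_{j_q}\kappa\,G_q \;\geq\; \frac{p_q^2}{8(n+1)^{3/2}} \;\overset{\eqref{Growth}}{\geq}\; \frac{(n+1)^{17/2}}{32} \;\geq\; 2(n+1).
\]
We claim that for every $k=j_q+1+l\leq n$ with $l\geq0$,
\begin{equation}\label{Trap}
u=0 \;\text{ and }\; z_l=\cdots=z_n \;\text{ for both } \xx_k \text{ and } \mm_k, \qquad z_n(\xx_k)\geq2(n+1), \qquad z_n(\mm_k)\geq0 .
\end{equation}
We have just shown this for $l=0$. Assume~\eqref{Trap} for some $k<n$, and note that $l<n$. By~\eqref{TrapBound}, we have $W\geq1$ at $\yy_k$. The inner smoothed maximum in~\eqref{Block} is therefore at least $\ell+W-4\geq\ell-3$, and the outer one agrees with it. Hence the gradient and the Hessian at $\yy_k$ do not involve $u$, and $u(\hh_k)=0$.

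Further, the terms $\chi(z_i-z_{i-1})$ with $i>l$ have zero gradient and Hessian at $\yy_k$. The only other term that depends on $z_{l+1},\ldots,z_n$ is $K_q$, and its Hessian vanishes by~\eqref{Flat}. So these coordinates split off from the linear system, and each of them receives the same step $\alpha_k\kappa\,G_q\,\psi_X'(\xi_q/\rho_q)\geq0$. By~\eqref{Momentum}, claim~\eqref{Trap} holds for $k+1$.

Thus $u=0$ at all points of the run.
\end{proof}

Note that Step~5 needs no control of $s$, of the $w_i$, or of the coordinates outside $E$. The run may return to the walls, and the remaining parameters are arbitrary.

\section{Lower Complexity Bound}
\label{SectionLower}

It remains to connect the blocks into a chain, one for each round.

\begin{theorem}\label{TheoremLower}
There is an absolute constant $c>0$ with the following property. Let $r,n\geq1$, $L_2,R>0$ and $d\geq(r+1)(2n+5)$. For every $(r,n)$-method there is $f\in\Fcl(L_2,R)$ on which its output satisfies
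\[
f(\hat\xx)-f^\star \;\geq\; c\,\frac{L_2R^3}{n^3\,r^{7/2}} .
\]
\end{theorem}
\begin{proof}
A run on $af(\cdot/b)$, with $a,b>0$, is a rescaled run on $f$ with the step-sizes $a\alpha_k/b^2$. It is therefore enough to treat one pair $(L_2,R)$. We take
\[
L_2 \;:=\; 2C_0, \qquad\quad R \;:=\; 4n\lambda\sqrt{r+1}, \qquad\text{where}\quad \lambda \;:=\; 5(r+1).
\]

We construct orthogonal subspaces $E_1,\ldots,E_{r+1}$ of dimension $2n+3$ and blocks $\Phi_i$ on them. Let $u_i$ denote the $u$-coordinate of $E_i$. The inputs of the blocks are
\[
\ell_1 \;\equiv\; \lambda, \qquad\quad \ell_{i+1} \;=\; u_i/n .
\]
Put $f_0:=0$ and $f_i:=\Phi_1+\cdots+\Phi_i$. When the method has chosen the data of round $i$, we pick $E_i$ orthogonal to $E_1,\ldots,E_{i-1}$ and to the starting points of rounds $1,\ldots,i$. We take $\Phi_i$ from Theorem~\ref{TheoremRun} with $f_-=f_{i-1}$, and we answer with the run on $f_i$. When the method has returned $\hat\xx$, we pick $E_{r+1}$ orthogonal to the earlier subspaces, to all starting points and to $\hat\xx$, and we let $\Phi_{r+1}$ be any block on it. The bound on $d$ makes all these choices possible. Set $f:=f_{r+1}$.

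Let us verify that our answers are consistent with $f$. The function $f_i$ depends only on the projection onto $E_1+\cdots+E_i$. So every point $\xx$ of round $i$ lies in the span of these subspaces and of the two starting points, and $\xx\perp E_j$ for all $j>i$. By Theorem~\ref{TheoremRun}, we also have $u_i(\xx)=0$. Hence $\ell_j(\xx)=0$ for all $j>i$, and $f$ agrees with $f_i$ at $\xx$ by Lemma~\ref{LemmaBlock}(d). Thus the method, applied to $f$, does return $\hat\xx$.

The function $f$ is convex and nonnegative. Each coordinate enters at most two blocks, so the Hessian of $f$ is $2C_0$-Lipschitz. Let $\ee_i\in E_i$ be the vectors from Lemma~\ref{LemmaBlock}(e), and let $\xx^\star:=\sum_i\ee_i$. All inputs equal $\lambda$ at $\xx^\star$, so $f(\xx^\star)=0$. Also $\|\xx^\star\|\leq R$, and hence $f\in\Fcl(L_2,R)$.

Finally, we sum the inequalities of Lemma~\ref{LemmaBlock}(b) and use $u_{r+1}(\hat\xx)=0$:
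\[
f(\hat\xx)-f^\star \;\geq\; \sum_{i=1}^{r+1}\Bigl[\ell_i(\hat\xx)-\frac{u_i(\hat\xx)}{n}-4\Bigr] \;=\; \lambda-4(r+1) \;=\; r+1 \;=\; \frac{L_2R^3}{16000\,C_0\,n^3(r+1)^{7/2}} .
\]
Since $r+1\leq2r$, the claim follows.
\end{proof}

Taking $r=1$, we see that schedule~\eqref{Doikov} cannot be improved by more than a constant factor.

\begin{corollary}\label{CorollaryOne}
Let $N\geq1$ and $d\geq4N+10$. Fix any starting points and any parameters $\alpha_k>0$, $\beta_k\in[0,1]$, which may depend on $N$, $L_2$ and $R$. Then there is $f\in\Fcl(L_2,R)$ on which method~\eqref{Method} satisfies
\[
\min_{0\leq k\leq N}f(\xx_k)-f^\star \;\geq\; c\,\frac{L_2R^3}{N^3} .
\]
The same bound holds for any other output computed from the trajectory and from the oracle answers along it.
\end{corollary}

\section{A Matching Method}
\label{SectionUpper}

To attain the bound of Theorem~\ref{TheoremLower}, we use schedule~\eqref{Doikov} with a small radius in place of $R$. Such a run may become unstable. We inspect it afterwards and keep only its stable part. Either the whole run is usable, or the usable part has made progress of a definite size.

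For a center $\bar\yy$ and a radius $\rho>0$, consider the run with
\begin{equation}\label{Inner}
\xx_0=\yy_0=\bar\yy, \qquad\quad \alpha_k=\frac{(k+1)(k+2)}{6L_2\rho\,(k+3)}, \qquad\quad \beta_k=\frac{k}{k+4} .
\end{equation}
Following~\cite{doikov2026primal}, we put
\[
A_k:=\frac{k(k+1)(k+2)}{54L_2\rho}, \qquad\quad a_{k+1}:=A_{k+1}-A_k, \qquad\quad \gamma_k:=\frac{a_{k+1}}{A_{k+1}}=\frac{3}{k+3},
\]
and define $\vv_0:=\bar\yy$ and $\vv_{k+1}:=\xx_k+(\xx_{k+1}-\xx_k)/\gamma_k$. A direct computation gives
\begin{equation}\label{InnerFacts}
\yy_k=\gamma_k\vv_k+(1-\gamma_k)\xx_k, \qquad\quad \alpha_k=a_{k+1}\gamma_k, \qquad\quad L_2a_{k+1}\gamma_k^2\leq\frac{1}{2\rho} .
\end{equation}

\begin{lemma}\label{LemmaInner}
From run~\eqref{Inner} of length $n$ and at most one more oracle call, we can compute a point $\xx^+$ with its function value, a vector $\bg$, and numbers $A\in(0,A_n]$ and $D\geq\frac12\|\bg\|^2$, such that
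\begin{equation}\label{Certificate}
Af(\xx) \;\geq\; Af(\xx^+)+\la\bg,\xx-\bar\yy\ra+\tfrac14D, \qquad \xx\in\R^d .
\end{equation}
Moreover, $A=A_n$ or $D=\rho^2$.
\end{lemma}
\begin{proof}
Let $Q_k:=\sum_{i=1}^k\|\vv_i-\vv_{i-1}\|^2$ and $D_k:=\|\vv_k-\bar\yy\|^2+Q_k$. If $D_k<\rho^2$ for all $k\leq n$, we set $T:=n$ and $\theta:=1$. Otherwise, let $T\geq1$ be the first index with $D_T\geq\rho^2$. We recompute $\xx_T$ and $\vv_T$ with the step-size $\theta\alpha_{T-1}$, which needs no new information. The resulting $D_T$ is continuous in $\theta$ and tends to $D_{T-1}<\rho^2$ as $\theta\to0$. We choose $\theta\in(0,1]$ with $D_T=\rho^2$ and call the oracle at the new point $\xx_T$. In both cases $D_k\leq\rho^2$ for all $k\leq T$.

Put $\theta_k:=1$ for $k<T$ and $\theta_T:=\theta$, and let $\bg_k:=\theta_ka_k\nabla f(\xx_k)$. We have $\xx_k-\yy_{k-1}=\gamma_{k-1}(\vv_k-\vv_{k-1})$, so the equation of the Newton step reads
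\[
\theta_ka_k\bigl[\nabla f(\yy_{k-1})+\nabla^2f(\yy_{k-1})(\xx_k-\yy_{k-1})\bigr] \;=\; \vv_{k-1}-\vv_k .
\]
By the Lipschitz continuity of the Hessian and~\eqref{InnerFacts},
\begin{equation}\label{InnerError}
\bg_k \;=\; \vv_{k-1}-\vv_k+\ee_k, \qquad\quad \|\ee_k\| \;\leq\; \frac{1}{4\rho}\|\vv_k-\vv_{k-1}\|^2 .
\end{equation}
By convexity, for every $\xx$,
\[
A_{k-1}f(\xx_{k-1})+a_kf(\xx) \;\geq\; A_kf(\xx_k)+a_k\la\nabla f(\xx_k),\xx-\vv_k\ra .
\]
We multiply these inequalities by $\theta_k$ and sum them over $1\leq k\leq T$. With $A:=A_{T-1}+\theta a_T$, we obtain
\[
Af(\xx) \;\geq\; (1-\theta)A_{T-1}f(\xx_{T-1})+\theta A_Tf(\xx_T)+\sum_{k=1}^T\la\bg_k,\xx-\vv_k\ra .
\]
Let $\xx^+$ be the better of $\xx_{T-1}$ and $\xx_T$. Then the first two terms on the right add up to at least $Af(\xx^+)$. Set $\bg:=\sum_k\bg_k$ and $D:=D_T$. Since $\|\vv_k-\bar\yy\|\leq\rho$,
\[
\sum_{k=1}^T\la\bg_k,\bar\yy-\vv_k\ra \;\overset{\eqref{InnerError}}{\geq}\; \sum_{k=1}^T\la\vv_k-\vv_{k-1},\vv_k-\bar\yy\ra-\tfrac14Q_T \;=\; \tfrac12D-\tfrac14Q_T \;\geq\; \tfrac14D,
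\]
which proves~\eqref{Certificate}. Finally, \eqref{InnerError} and $Q_T\leq\rho^2$ give $\|\bg\|\leq\|\vv_T-\bar\yy\|+\frac14\sqrt{Q_T}\leq\sqrt{2D}$.
\end{proof}

One application of the lemma takes at most two rounds. For $r\geq2$, put $J:=\lfloor r/2\rfloor$. We start from $\hat\xx=\hat\vv=\zero$ and the counter $t=0$, and repeat the following steps $J$ times.

\begin{tcolorbox}[colback=white, colframe=black, sharp corners, boxrule=0.5pt]
\begin{enumerate}
\item Set $\gamma:=\frac{3}{t+3}$, \; $\bar\yy:=\gamma\hat\vv+(1-\gamma)\hat\xx$, \; and $\rho:=8\gamma R/\sqrt{J}$.
\item Perform run~\eqref{Inner} and obtain $\xx^+$, $\bg$ and $A$ from Lemma~\ref{LemmaInner}.
\item Replace $\hat\vv$ by $\hat\vv-\frac{1}{8\gamma}\bg$, and replace $\hat\xx$ by the better of $\hat\xx$ and $\xx^+$.
\item If $A=A_n$, increase $t$ by one.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{TheoremUpper}
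There is an absolute constant $C$ such that, for all $r,n\geq1$, some $(r,n)$-method guarantees
\[
f(\hat\xx)-f^\star \;\leq\; C\,\frac{L_2R^3}{n^3\,r^{7/2}}, \qquad f\in\Fcl(L_2,R).
\]
\end{theorem}
\begin{proof}
For $r=1$ this is~\eqref{Doikov}. For $r\geq2$ we use the scheme above. Define $B_0:=0$ and
\[
B_t \;:=\; \frac{n(n+1)(n+2)\sqrt{J}\,(t+2)^3}{93312\,L_2R}, \qquad t\geq1 .
\]
When the counter equals $t$, we have $A_n/(8\gamma^2)=B_{t+1}$. Also $(1-\gamma)B_{t+1}\leq B_t$, because $t(t+3)^2\leq(t+2)^3$ for $t\geq1$ and $\gamma=1$ for $t=0$. Consider the potential
\[
V \;:=\; B_t\bigl(f(\hat\xx)-f^\star\bigr)+\tfrac12\|\hat\vv-\xx^\star\|^2,
\]
which is nonnegative and initially at most $R^2/2$.

Take one repetition. Denote the updated points by $\hat\xx'$ and $\hat\vv'$, and put $\mu:=A/A_n\in(0,1]$. We substitute $\xx=\gamma\xx^\star+(1-\gamma)\hat\xx$ into~\eqref{Certificate}, use convexity, and divide by $8\gamma^2$:
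\[
\mu B_t\bigl(f(\hat\xx)-f^\star\bigr) \;\geq\; \mu B_{t+1}\bigl(f(\xx^+)-f^\star\bigr)+\frac{1}{8\gamma}\la\bg,\xx^\star-\hat\vv\ra+\frac{D}{32\gamma^2} .
\]
Since $\|\bg\|^2\leq2D$, we also have
\[
\tfrac12\|\hat\vv'-\xx^\star\|^2 \;\leq\; \tfrac12\|\hat\vv-\xx^\star\|^2+\frac{1}{8\gamma}\la\bg,\xx^\star-\hat\vv\ra+\frac{D}{64\gamma^2} .
\]
Combining these two inequalities with $f(\hat\xx')=\min\{f(\hat\xx),f(\xx^+)\}$, we get
\[
V \;\geq\; \bigl[\mu B_{t+1}+(1-\mu)B_t\bigr]\bigl(f(\hat\xx')-f^\star\bigr)+\tfrac12\|\hat\vv'-\xx^\star\|^2+\frac{D}{64\gamma^2} .
\]
If $\mu=1$, the counter increases and $V$ does not. If $\mu<1$, the counter stays the same and $D=\rho^2$, so $V$ decreases by at least $\rho^2/(64\gamma^2)=R^2/J$. The second case occurs at most $J/2$ times. Hence $t\geq J/2$ at the end, and
\[
f(\hat\xx)-f^\star \;\leq\; \frac{R^2}{2B_t} \;\leq\; \frac{373248\,L_2R^3}{n^3J^{7/2}} .
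\]
It remains to note that $J\geq r/3$.
\end{proof}

Rounds of equal length are only a convenience. Consider a deterministic method that performs at most $N$ iterations~\eqref{Method} according to a schedule, and that sees the oracle answers at $\xx_k$ and $\yy_k$ before each step. At moments of its own choice it can make a \textit{revision}, which replaces the current pair $(\xx_k,\yy_k)$ and the rest of the schedule by arbitrary new ones. Examples of revisions are an adaptive restart, a backtracking event, and the next trial in a search for the step-size. The output is arbitrary.

\begin{corollary}\label{CorollaryRevisions}
Let $1\leq r\leq N$ and $d\geq27N$. Among methods with at most $N$ iterations and at most $r-1$ revisions, the best worst-case error on $\Fcl(L_2,R)$ is
\[
\Theta\Bigl(\frac{L_2R^3}{N^3\sqrt{r}}\Bigr).
\]
In particular, for $0<\delta\leq\frac12$, the rate $O(1/N^{3+\delta})$ needs $\Omega(N^{2\delta})$ revisions, and this many are enough.
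\end{corollary}
\begin{proof}
An $(r,\lfloor N/r\rfloor)$-method is of this type, so Theorem~\ref{TheoremUpper} gives the upper bound. For the lower bound, we simulate the given method by runs of length $n=\lceil N/r\rceil\leq2N/r$. Each run starts from the current pair and follows the current schedule, extended arbitrarily if necessary. Afterwards we find the first moment at which the method would have made a revision or stopped, and we discard the rest of the run. At most $r$ runs are used in full, at most $r-1$ are cut by a revision, and at most one is cut by stopping. So we obtain a $(2r,n)$-method. Since $(2r+1)(2n+5)\leq27N$, Theorem~\ref{TheoremLower} applies.
\end{proof}

\section{Discussion}

We have shown that, for Newton's method with momentum, the whole gap between the rates $1/N^3$ and $1/N^{7/2}$ is due to feedback. Choosing the schedule $r$ times gains a factor of order $\sqrt{r}$ in the worst case. For example, $O(\log N)$ restarts or tuning trials gain at most $O(\sqrt{\log N})$, while the optimal rate needs $\Omega(N)$ revisions. This is in contrast with first-order optimization, where the fast gradient method~\cite{nesterov1983method} is optimal with a predetermined schedule.

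Our lower bound uses the condition $\beta_k\in[0,1]$, both to find the interval of acceleration and to control the cascade. It does not cover predetermined methods with larger or negative momentum coefficients, with longer memory, or with extragradient steps inside a run. Whether any of them can improve upon $1/N^3$ remains open.

The hard function also depends on the schedule, so the proof does not apply when the parameters are drawn at random after the function has been fixed. It would be interesting to know whether randomness can replace part of the feedback.

Finally, our construction needs a dimension proportional to $N$, and we made no attempt to optimize the constants. The best rate of a predetermined schedule in a fixed dimension is another open question.

\end{document}
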